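# Sharp Limits on the Gradient Bound in Shape-constrained Estimation of Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how loose a gradient bound may be when a convex value function is estimated by least squares from $N$ states along one path of a Markov chain. The chain lives in the unit ball of $\mathbb R^d$, $d\ge2$, rewards are bounded, the discount factor is fixed, and the loss is the mean squared error along the path. Suppose that the true gradient is bounded by $L\ge1$ and that the algorithm imposes a bound $K\ge L$. For $d=2,3$, the worst-case risk of the truncated method of Mousavi and Glynn has exact order
$$\min\Big\{1,\ \big(L^{(d-1)/2}/N\big)^{4/(d+4)}+\big(K^{(d-1)/2}/N\big)^{4/(d+3)}\Big\}.$$
For their fixed point projection, the exact order has the additional term $K^2/N$. For fixed $L$ and any $d\ge2$, the first risk tends to zero if and only if $K=o(N^{2/(d-1)})$. For the second, the critical exponent is $\min\{1/2,\,2/(d-1)\}$, with a factor $\sqrt{\log N}$ left open when $d=5$. As an application, we show that both methods are inconsistent on a reflected Gaussian chain once $K$ reaches order $N^{2/(d-1)}$.

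## 1 Introduction

This paper studies how accurate the "soft information" supplied to a shape-constrained estimator of a value function has to be. Convexity can often be read off from the structure of a model. A good numerical bound on the gradient is harder to obtain. One would therefore like to impose a generous bound $K$, or to let $K$ grow with the length $N$ of the simulation.

Mousavi and Glynn (2013) proposed two estimators. The *truncated method* fits a convex function to discounted returns. *Fixed point projection* repeatedly fits a convex function to one-step targets, using two successors of each state. Their convergence theorem for the second method assumes a bounded state space and a known, fixed gradient bound. Their theorem for the first method uses no such bound. We determine how far the bound can be relaxed in each method.

Two obstructions appear. First, a chain may spend a positive fraction of its time on a curved boundary, as reflected chains do. A steep convex function can then follow the noise on that boundary. Second, fixed point projection evaluates each iterate at states where it was not fitted. The extrapolation error can grow geometrically until the gradient bound stops it.

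For independent observations, consistency of multivariate convex regression is due to Seijo and Sen (2011) and Lim and Glynn (2012). Rates under a slope bound are given by Lim (2014), Balázs et al. (2015), Kur et al. (2024) and Wang (2026). Ghosal and Sen (2017) and Liao et al. (2024) study the overshoot of the unconstrained fit at the boundary. For bounded convex functions and designs with a density, Gao and Wellner (2017) and Han and Wellner (2016) show that curvature of the domain changes the entropy and the minimax rate. Cheng and Zhang (2026) use planes that are steep in the normal direction to bound the risk near a flat face from below.

Our work differs from this literature in two respects.

i.) We track the true bound $L$ and the imposed bound $K$ separately. The classical entropy estimate $(K/\epsilon)^{d/2}$ (Bronshtein, 1976; Guntuboyina and Sen, 2013) gives consistency only for $K=o(N^{2/d})$, and it loses the optimal rate as soon as $K\to\infty$. Neither limit is the true one.

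ii.) We take the worst case over Markov chains, whose laws need not have densities. Our lower bounds use this freedom.

Our contributions are as follows. All of them concern chains in the unit ball with bounded rewards, a fixed discount factor, a convex Lipschitz value function, and squared error along the path.

i.) For $d=2,3$, we find the worst-case risk of both methods up to constant factors, jointly in $N$, $L$ and $K$.

ii.) For every $d\ge2$, we find the growth rates of $K$ for which these risks tend to zero. The one exception is fixed point projection in dimension five, where a factor $\sqrt{\log N}$ remains.

iii.) We prove a local entropy bound in which $K$ has exponent $(d-1)/2$ instead of $d/2$. It also yields the exact dependence of the minimax risk on $L$.

iv.) We exhibit a fixed, uniformly ergodic chain on which both methods fail at $K\asymp N^{2/(d-1)}$.

Section 2 gives the framework, and Section 3 states the main results. Section 4 proves uniform bounds for empirical projections, which Section 5 applies to the two methods. Section 6 treats the minimax risk and a repair of fixed point projection. Section 7 studies the reflected chain. The appendices contain the main geometric lemma and the examples behind the lower bounds.

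## 2 Formulation

Let $d\ge2$, let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and fix a discount factor $\gamma\in(0,1)$. A *model* consists of a Markov chain $(X_t:t\ge1)$ on a Borel set $\mathcal X\subset\mathbb B$, with kernel $P$ and any initial law, and a reward $r:\mathcal X\to[-1,1]$. Its value function $V^*$ is the unique bounded solution of $V^*=r+\gamma PV^*$. On $\mathcal X$ we have $|V^*|\le\Gamma:=1/(1-\gamma)$.

Let $\mathcal C_K$ be the set of convex functions on $\mathbb R^d$ whose subgradients lie in $[-K,K]^d$. Mousavi and Glynn also bound the value at the origin from below; we leave the intercept free. Let $\mathcal M_L$ be the set of models whose value function extends to a member of $\mathcal C_L$, again denoted by $V^*$. Unless stated otherwise, $1\le L\le K<\infty$.

In a *two copy sample path*, a second successor $\widetilde X_{t+1}$ is drawn from $P(X_t,\cdot)$ at each step, conditionally independently of $X_{t+1}$. The chain continues from $X_{t+1}$. We identify a function $f$ with the vector $(f(X_t))_{t\le N}$ and write
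$$\langle f,g\rangle_N=\frac1N\sum_{t=1}^Nf(X_t)g(X_t),\qquad \|f\|_N^2=\langle f,f\rangle_N,\qquad \|f\|_+^2=\frac1{2N}\sum_{t=1}^N\big(f(X_{t+1})^2+f(\widetilde X_{t+1})^2\big).$$

A *projection* of a vector $Y$ is a minimizer $\hat\phi$ of $\|Y-\phi\|_N$ over $\mathcal C_K$. It is obtained from a finite quadratic program and satisfies
$$\langle Y-\hat\phi,\phi-\hat\phi\rangle_N\le0\qquad\text{for all }\phi\in\mathcal C_K.\tag{1}$$
The fitted values are unique and depend nonexpansively on $Y$. The values away from the data need not be unique. Our results hold for every measurable rule that selects a minimizer on the basis of the data.

The noise in the two methods is described by
$$\xi_t=\gamma V^*(X_{t+1})-\gamma PV^*(X_t),\qquad \varepsilon_t=\sum_{m\ge0}\gamma^m\xi_{t+m},$$
$$\xi'_t=\frac\gamma2\big(V^*(X_{t+1})+V^*(\widetilde X_{t+1})\big)-\gamma PV^*(X_t).$$

We write $[v]_y=\max\{-y,\min\{v,y\}\}$ for clipping at level $y$. The rates are
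$$a=\Big(\frac{L^{(d-1)/2}}N\Big)^{\frac4{d+4}},\qquad b=\Big(\frac{K^{(d-1)/2}}N\Big)^{\frac4{d+3}},\qquad \rho=\begin{cases}\min\{1,a+b\},&d=2,3,\\[2pt] \min\{1,(K^{(d-1)/2}/N)^{2/(d+2)}\},&d\ge4.\end{cases}$$
Each is at least $1/N$. Outside Section 7, positive constants $c,C$ depend only on $d$, $\gamma$ and a parameter $\eta$ where one appears. We assume that $N\ge N_0(d,\gamma)$.

## 3 The Price of a Loose Gradient Bound

In this section we define the two methods and state our results for them. The proofs are in Section 5.

### 3.1 Truncated Method

For $t\le N$, put $Y_t=\sum_{j=t}^{2N}\gamma^{j-t}r(X_j)$. Telescoping the Bellman equation gives
$$|Y_t-V^*(X_t)-\varepsilon_t|\le\Gamma\gamma^N.\tag{2}$$
The estimator $V_N$ is a projection of $Y$ onto $\mathcal C_K$. The original method corresponds to $K=\infty$. Define
$$R_T=\sup_{\mathcal M_L}\mathbb E\|V_N-V^*\|_N^2 .$$

**Theorem 3.1.**

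i.) *For $d=2,3$, we have $c\rho\le R_T\le C\rho$.*

ii.) *Let $d\ge2$, fix $L$, and let $K=K_N\ge L$. Then $R_T\to0$ if and only if $K_N=o(N^{2/(d-1)})$.*

Theorem 6.1 shows that no estimator avoids the term $a$. The term $b$ is the cost of a loose bound. Its exponent also governs the estimation of a convex body from its support function (Guntuboyina, 2012).

### 3.2 Fixed Point Projection

Set $\hat V_0=0$, and let $\hat V_{k+1}$ be a projection onto $\mathcal C_K$ of
$$H_t^k=r(X_t)+\frac\gamma2\big(\hat V_k(X_{t+1})+\hat V_k(\widetilde X_{t+1})\big),\qquad t\le N.$$
The same path is used in every iteration. With $e_k=\hat V_k-V^*$,
$$H^k_t=V^*(X_t)+\xi'_t+\frac\gamma2\big(e_k(X_{t+1})+e_k(\widetilde X_{t+1})\big).\tag{3}$$
Following Theorem 5.2 of Mousavi and Glynn (2013), we measure the error that remains after many iterations:
$$R_F=\sup_{\mathcal M_L}\mathbb E\limsup_{k\to\infty}\|e_k\|_N^2 .$$

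**Theorem 3.2.**

i.) *For $d=2,3$, we have $c(\rho+K^2/N)\le R_F\le C(\rho+K^2/N)$.*

ii.) *Let $d\ge2$, fix $L$, and let $K=K_N\ge L$. If $d\ne5$, then $R_F\to0$ if and only if*
$$K_N=o\big(N^{\min\{1/2,\;2/(d-1)\}}\big).$$
*If $d=5$, this condition is necessary, and $K_N=o(\sqrt{N/\log N})$ is sufficient.*

For fixed $L$, the two theorems give the following necessary and sufficient conditions on $K_N$.

| | Truncated: rate $N^{-4/(d+4)}$ | Fixed point: rate $N^{-4/(d+4)}$ | Truncated: $R_T\to0$ | Fixed point: $R_F\to0$ |
|---|---|---|---|---|
| $d=2$ | $O(N^{1/3})$ | $O(N^{1/6})$ | $o(N^2)$ | $o(N^{1/2})$ |
| $d=3$ | $O(N^{1/7})$ | $O(N^{1/7})$ | $o(N)$ | $o(N^{1/2})$ |

In these dimensions, overstating the gradient by a small power of $N$ costs only a constant factor. The optimal rate in $N$ is therefore attained without knowing $L$. For $d\ge4$ we do not determine the exact order of either risk.

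## 4 Empirical Projection Bounds

In this section we bound the entropy of the clipped errors $[\phi-V^*]_\delta$. We then use it to control the noise and the error at the successor states. A model in $\mathcal M_L$ is fixed throughout.

Let $\operatorname{Ent}(\epsilon,\mathcal F)$ be the logarithm of the least number of sets of uniform diameter at most $\epsilon$ that partition $\mathcal F$. Choosing one member of each set gives an $\epsilon$-net. We use the theorem of Bronshtein (1976) in the following form: convex functions on $[-2,2]^m$ that are bounded by $A$, when restricted to $[-1,1]^m$, have entropy at most $C_m(A/\epsilon)^{m/2}$.

**Theorem 4.1.** *For $\delta>0$ and $0<\epsilon\le1$, in the uniform norm on $\mathcal X$,*
$$\operatorname{Ent}\big(\epsilon\delta,\{[\phi-V^*]_\delta:\phi\in\mathcal C_K\}\big)\le C\,D(\delta)\,\epsilon^{-d/2},$$
*where*
$$D(\delta)=1+L^{(d-1)/2}\delta^{-d/2}+(K/\delta)^{(d-1)/2}.$$

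A function that is much steeper than $V^*$ stays close to $V^*$ only in a thin layer. The next lemma bounds the entropy in this layer. Let $\mathcal S_\kappa$ consist of the finite-valued suprema of affine functions whose slopes $p$ satisfy $\kappa\le p_1=\|p\|_\infty\le2\kappa$.

**Lemma 4.2.** *Let $V\in\mathcal C_{\kappa/2}$, $0<\delta\le\kappa$ and $0<\epsilon\le1$. In the uniform norm on $\mathbb B$,*
$$\operatorname{Ent}\big(\epsilon\delta,\{[\phi-V]_\delta:\phi\in\mathcal S_\kappa\}\big)\le C(\kappa/\delta)^{(d-1)/2}\epsilon^{-d/2}.$$

The proof is in Appendix A.

*Proof of Theorem 4.1.* Fix $\kappa_0>0$ and sort the supporting planes of $\phi\in\mathcal C_K$ by slope. The *flat group* has $\|p\|_\infty<\kappa_0$. For each $\kappa=2^j\kappa_0\le K$ with $j\ge0$, each coordinate $i$ and each sign, a *steep group* has $\kappa\le\pm p_i=\|p\|_\infty<2\kappa$.

The function $\phi$ is the maximum of the suprema of these groups. Subtracting a function and clipping both commute with maxima, so the entropies of the groups add. An empty group contributes one constant function. Lemma 4.2 applies to each steep group after a signed permutation of the coordinates.

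We first show that for all $K,y>0$, in the uniform norm on $\mathbb B$,
$$\operatorname{Ent}\big(\epsilon y,\{[\phi]_y:\phi\in\mathcal C_K\}\big)\le C(1+K/y)^{(d-1)/2}\epsilon^{-d/2}.\tag{4}$$
Take $\kappa_0=y$. The supremum of the flat group lies in $\mathcal C_y$. Either its clipping is constant on $\mathbb B$, or it is bounded by $Cy$ on $[-2,2]^d$. Bronshtein's theorem bounds its contribution by $C\epsilon^{-d/2}$. For the steep groups, apply Lemma 4.2 with $V=0$ and sum the geometric series. This proves (4).

On $\mathcal X$ we have $[\phi-V^*]_\delta=[[\phi]_{\Gamma+\delta}-V^*]_\delta$. Hence (4) proves the theorem when $\delta\ge1$.

When $\delta<1$, take $\kappa_0=2L$. By the same identity and (4), the flat group contributes at most $CL^{(d-1)/2}(\epsilon\delta)^{-d/2}$. By Lemma 4.2 with $V=V^*$, the steep groups contribute at most $C(K/\delta)^{(d-1)/2}\epsilon^{-d/2}$. ∎

We call $(\zeta_t)$ a *noise sequence* if $|\zeta_t|\le2\Gamma$ and, for some filtration, $X_t$ is $\mathcal F_t$-measurable, $\zeta_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. Examples are $(\xi'_t)$ and, for each fixed $m\ge0$, $(\xi_{t+m})_t$.

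For a finite class $\mathcal G$ of bounded functions and $\lambda>0$, every noise sequence satisfies
$$\mathbb E\max_{g\in\mathcal G}\big(\langle\zeta,g\rangle_N-\lambda\|g\|_N^2\big)_+\le\frac{2\Gamma^2\log(1+|\mathcal G|)}{\lambda N}.\tag{5}$$
Indeed, with $s=\lambda/(2\Gamma^2)$, Hoeffding's lemma gives $\mathbb E\exp\{sN(\langle\zeta,g\rangle_N-\lambda\|g\|_N^2)\}\le1$. Now sum over $g$ and apply Jensen's inequality.

The next proposition uses chaining with a negative quadratic term, as in Rakhlin and Sridharan (2014). We apply it separately to each range of error sizes.

**Proposition 4.3.** *For a noise sequence $\zeta$ and $0<\eta\le1$, let*
$$S(\zeta)=\sup_{\phi\in\mathcal C_K}\big\{\langle\zeta,\phi-V^*\rangle_N-\eta\|\phi-V^*\|_N^2\big\}.$$
*Then $\mathbb ES(\zeta)\le C\rho$.*

*Proof.* Since $S(\zeta)\le\Gamma^2/\eta$, we may assume that $\rho<1$. Write $e=\phi-V^*$. Clipping $e$ at any level of at least $\Gamma/\eta$ does not decrease $\zeta_te-\eta e^2$.

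Suppose that $d\ge4$, and clip at $\Gamma/\eta$. Theorem 4.1 gives a $\rho$-net of logarithmic size at most $CK^{(d-1)/2}\rho^{-d/2}=CN\rho$. Passing to the net costs at most $C\rho$, and (5) gives the result.

Now let $d\le3$. Put $\delta_j=2^j\sqrt\rho$, and let $J$ be the first index with $\delta_J\ge\Gamma/\eta$. Because $\rho\ge\max\{a,b\}$ and $\delta_j\le C$,
$$D(\delta_j)\le C2^{-j/2}N\rho\qquad(0\le j\le J).$$
Let $\psi_0(v)=v$, and let $\psi_j(v)=v-[v]_{\delta_j/2}$ for $j\ge1$. These maps are 1-Lipschitz, and
$$[e]_{\delta_J}=\sum_{j=0}^J\psi_j([e]_{\delta_j}).$$

For $i\ge0$, choose $f_{ji}$ within $2^{-i-2}\delta_j$ of $[e]_{\delta_j}$ from the net of Theorem 4.1. Define
$$g_{j0}=\psi_j(f_{j0}),\qquad g_{ji}=\psi_j(f_{ji})-\psi_j(f_{j,i-1})\quad(i\ge1).$$
Then $[e]_{\delta_J}=\sum_{j,i}g_{ji}$ and $|g_{ji}|\le2^{-i}\delta_j$. For $j\ge1$, the function $g_{ji}$ vanishes wherever $|e|\le\delta_j/4$. Consequently, on $\mathcal X$,
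$$\sum_{j,i}2^{7i/4}g_{ji}^2\le C_1\big(\rho+[e]_{\delta_J}^2\big).$$

As $\phi$ varies, $g_{ji}$ ranges over a class of logarithmic size at most $CD(\delta_j)2^{id/2}$. Apply (5) to this class with $\lambda=\eta2^{7i/4}/C_1$. Summing gives
$$\mathbb ES(\zeta)\le\eta\rho+C\rho\sum_{j,i}2^{-j/2}\,2^{i(d/2-7/4)}\le C\rho.\qquad∎$$

It remains to compare the error at the successors with the error at the fitted states. Define
$$\sigma=\begin{cases}K^2/N,&d=2,3,\\ \rho+K^2/N,&d=4,\\ \rho+K^2\log(2K)/N,&d=5,\\ \rho+K^{(d-1)/2}/N,&d\ge6.\end{cases}$$

**Proposition 4.4.** *For $0<\eta\le1$ there are nonnegative random variables $\Delta,\Delta'$ with $\mathbb E\Delta\le C\sigma$ and $\mathbb E\Delta'\le C\rho$ such that, for all $\phi\in\mathcal C_K$ and $e=\phi-V^*$,*
$$\|e\|_+^2\le(1+\eta)^5\|e\|_N^2+\Delta,\qquad \|[e]_{2\Gamma}\|_+^2\le(1+\eta)^5\|e\|_N^2+\Delta'.$$

*Proof.* Put $\theta=1+\eta$, and let $y$ range over the levels $\theta^j$, $j\in\mathbb Z$. Take an $(\eta y/2)$-net of the functions $[e]_{3y}$, and form the sets $\{|f|>(1+\eta/2)y\}$ for $f$ in the net. This gives a family $\mathcal A_y$ of subsets of $\mathcal X$ with $\log|\mathcal A_y|\le CD(y)$. For every $e$, some $A\in\mathcal A_y$ satisfies
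$$\{|e|>\theta y\}\subset A\subset\{|e|>y\}.$$
Therefore
$$\frac12\sum_{t\le N}\Big(1\{|e(X_{t+1})|>\theta y\}+1\{|e(\widetilde X_{t+1})|>\theta y\}\Big)\le\theta\sum_{t\le N}1\{|e(X_t)|>y\}+Z(y),\tag{6}$$
where $Z(y)$ is the minimum of $N$ and
$$2+\frac12\max_{A\in\mathcal A_y}\Big(\sum_{t\le N}\big(1_A(\widetilde X_{t+1})-(1+2\eta)1_A(X_{t+1})\big)\Big)_+ .$$
Here we used $\sum_{t\le N}1_A(X_t)\ge\sum_{t\le N}1_A(X_{t+1})-1$.

Given the past, the two indicators in each summand are independent with the same mean $p=P(X_t,A)$. The conditional moment generating function of the summand at $s$ is at most
$$\exp\big\{p\big(\exp(s)+\exp(-(1+2\eta)s)-2\big)\big\}.$$
This is at most one for a small $s=s(\eta)>0$. As in (5), it follows that
$$\mathbb EZ(y)\le\min\{N,CD(y)\}.$$

The oscillation of $e$ on $\mathbb B$ is at most $4\sqrt dK$. For $y\ge y_1:=4\sqrt dK/\eta$, if $|e|>\theta y$ at one point of $\mathbb B$, then $|e|>y$ on all of $\mathbb B$. At these levels (6) holds with $Z(y)=0$, and we redefine $Z(y)$ accordingly.

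For every real $v$,
$$\theta^{-2}v^2\le(1-\theta^{-2})\sum_yy^21\{|v|>y\}\le v^2.$$
Multiply (6) by $(1-\theta^{-2})y^2/N$ and sum over $y$. This proves the first inequality with $\Delta=\theta^4N^{-1}\sum_yy^2Z(y)$. It proves the second with $\Delta'$ equal to the same sum restricted to $y\le2\Gamma$.

For $y\le2\Gamma$ we have $D(y)\le CK^{(d-1)/2}y^{-d/2}$. If $d\le3$, this gives
$$\mathbb E\Delta'\le C\min\{1,K^{(d-1)/2}/N\}\le C\min\{\rho,K^2/N\}.$$
If $d\ge4$ and $\rho=1$, use $Z(y)\le N$ at all these levels. If $d\ge4$ and $\rho<1$, use $Z(y)\le N$ for $y\le\rho$ and $D(y)\le CN\rho$ for $y>\rho$. In both cases $\mathbb E\Delta'\le C\rho$.

The remaining levels contribute at most
$$\frac CN\sum_{2\Gamma<y<y_1}y^2(K/y)^{(d-1)/2}.$$
This is $O(K^2/N)$ for $d\le4$, $O(K^2\log(2K)/N)$ for $d=5$, and $O(K^{(d-1)/2}/N)$ for $d\ge6$. ∎

## 5 Risk of the Value Function Estimators

In this section we prove the results of Section 3. The upper bounds come from Section 4, and the lower bounds from Appendix B and Section 7.

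*Proof of Theorem 3.1.* Let $e=V_N-V^*$ and $\eta=1/(4\Gamma)$. By (1) and (2),
$$\|e\|_N^2\le\langle Y-V^*,e\rangle_N\le\sum_{m\ge0}\gamma^mS(\xi_{\cdot+m})+\tfrac14\|e\|_N^2+\Gamma\gamma^N\|e\|_N .\tag{7}$$
Since $\gamma^{2N}\le C/N\le C\rho$, Proposition 4.3 gives $R_T\le C\rho$ for every $d\ge2$.

Examples B.1 and B.2 give $R_T\ge c\min\{1,a\}$ and $R_T\ge c\min\{1,b\}$, also for every $d\ge2$. This proves part i. Part ii follows because each of $\rho$ and $b$ tends to zero exactly when $K^{(d-1)/2}/N$ does. ∎

*Proof of Theorem 3.2.* By (1), (3) and the Cauchy–Schwarz inequality,
$$\|e_{k+1}\|_N^2\le S(\xi')+\eta\|e_{k+1}\|_N^2+\tfrac12\|e_{k+1}\|_N^2+\tfrac{\gamma^2}2\|e_k\|_+^2 .$$
Proposition 4.4 then gives
$$(1-2\eta)\|e_{k+1}\|_N^2\le\gamma^2(1+\eta)^5\|e_k\|_N^2+2S(\xi')+\Delta.\tag{8}$$
Choose $\eta$ so that $\gamma^2(1+\eta)^5<1-2\eta$. The last two terms in (8) do not depend on $k$. Iterating and taking expectations yields
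$$R_F\le C(\rho+\sigma).$$
This proves the upper bound in part i and the sufficient conditions in part ii.

Example B.1 gives $R_F\ge c\min\{1,a\}\ge c/N$. Example B.3 gives $R_F\ge cK^2/N$ for $K\ge2$. Hence $R_F\ge cK^2/N$ for all $K$ and all $d\ge2$. For $d=2,3$, Example B.2 now gives
$$\min\{1,b\}\le C(R_F+K^2/N)\le CR_F .$$
This completes part i.

In part ii, the bound $R_F\ge cK^2/N$ shows that $K_N=o(\sqrt N)$ is necessary. Theorem 7.1 shows that $K_N=o(N^{2/(d-1)})$ is necessary. ∎

## 6 Extensions

Here we identify the part of the risk that no method can avoid, and we remove the term $K^2/N$ by a small change of algorithm.

**Arbitrary estimators.** Consider all estimators that know $L$ and $r$ and observe a two copy sample path of length $2N$.

**Theorem 6.1.** *For every $d\ge2$,*
$$c\min\{1,a\}\le\inf_{\hat V}\sup_{\mathcal M_L}\mathbb E\|\hat V-V^*\|_N^2\le C\min\{1,a\}.$$

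*Proof.* The lower bound is Example B.1. For $a\ge1$, the estimator $\hat V=0$ gives the upper bound.

For $a<1$, use (4) to choose a $\sqrt a$-net $\mathcal G$ of $\{[\phi]_\Gamma:\phi\in\mathcal C_L\}$ with $\log|\mathcal G|\le CL^{(d-1)/2}a^{-d/4}=CNa$. Let $\hat V$ minimize $\|Y-g\|_N$ over $\mathcal G$. Some $g_0\in\mathcal G$ is within $\sqrt a$ of $V^*$ on $\mathcal X$, so
$$\|\hat V-V^*\|_N^2\le a+2\langle Y-V^*,\hat V-V^*\rangle_N-2\langle Y-V^*,g_0-V^*\rangle_N .$$
Expand $Y-V^*$ by (2), as in (7). Then apply (5) to the class $\{\pm(g-V^*):g\in\mathcal G\}$ with $\lambda=1/(8\Gamma)$. This bounds the risk by $Ca$. ∎

Thus a fixed, sufficiently small risk requires a path length of order $L^{(d-1)/2}$, and this order suffices.

**Clipped targets.** Bounded iterates are a common assumption in fitted value iteration; see Munos and Szepesvári (2008). In the present setting, clipping improves the critical exponent for $d\le4$.

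**Proposition 6.2.** *If $\hat V_k$ is replaced by $[\hat V_k]_\Gamma$ in the definition of $H^k_t$, the resulting risk is at most $C\rho$ for every $d\ge2$.*

*Proof.* On $\mathcal X$ we have $|[\hat V_k]_\Gamma-V^*|\le|[e_k]_{2\Gamma}|$. Hence (8) holds with $\Delta'$ in place of $\Delta$. ∎

## 7 Case Study: A Reflected Gaussian Chain

The lower bounds of Appendix B use models that vary with $N$. This section shows that the threshold $N^{2/(d-1)}$ is reached on one familiar model.

### 7.1 Modeling

Fix $\vartheta\in[0,1]$, and let $G_1,G_2,\dots$ be independent standard Gaussian vectors. Let $X_{t+1}$ be the point of $\mathbb B$ nearest to $\vartheta X_t+G_t$. If $\mu$ is the sum of volume on $\mathbb B$ and surface measure on its boundary, then
$$c\mu\le P(x,\cdot)\le C\mu\qquad\text{for all }x\in\mathbb B.\tag{9}$$
The chain is therefore uniformly ergodic, and its stationary law has full support in $\mathbb B$.

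Take any reward $r:\mathbb B\to[-1,1]$ whose value function lies in $\mathcal C_L$ and is not constant on $\mathbb B$. One choice is $V^*(x)=x_1/2$ with $r=V^*-\gamma PV^*$. For $\vartheta=0$ this is simply $r(x)=x_1/2$. Constants in this section may depend on the model and on the number $\lambda$ below.

### 7.2 Failure at the Threshold

**Theorem 7.1.** *Suppose that $K_N\ge\lambda N^{2/(d-1)}$ for some $\lambda>0$ and all $N$ in an infinite set $\mathcal N$. The value $K_N=\infty$ is allowed. There is $c>0$ such that, almost surely, for all large $N\in\mathcal N$,*
$$\|V_N-V^*\|_N\ge c,\qquad \sup_{|x|\le1-c}|V_N(x)-V^*(x)|\ge c,\qquad \inf_{k\ge0}\max\{\|e_k\|_N,\|e_{k+1}\|_N\}\ge c.$$

*Proof.* Let $\zeta_t=\varepsilon_t$ for the truncated method and $\zeta_t=\xi'_t$ for fixed point projection. The statements below hold almost surely for all large $N\in\mathcal N$.

*Step 1: many boundary states are isolated and carry positive noise.* Given $X_t$, the variable $\zeta_t$ has mean zero and, by (9), positive variance. By the ergodic theorem there are $\beta,q>0$ such that at least $2qN$ times $t\le N$ satisfy $|X_t|=1$ and $\zeta_t>\beta$.

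Put $h=(c_0/N)^{1/(d-1)}$. By (9), the conditional probability that $X_t$ falls within $h$ of an earlier state is at most $Cc_0$. Azuma's inequality and the Borel–Cantelli lemma bound the number of such times by $2Cc_0N$. The other states are more than $h$ apart, so any ball of radius $h$ contains at most $3^d$ of them. Hence at most $2C(1+3^d)c_0N$ of the first $N$ states lie within $h$ of another one.

Fix $c_0$ so that this number is at most $qN$. At least $qN$ times are then *good*, meaning that $|X_t|=1$, $\zeta_t>\beta$, and $|X_s-X_t|>h$ for all other $s\le N$.

*Step 2: the fit follows the noise at good times.* Put $K'=\lambda N^{2/(d-1)}$ and $\beta'=\min\{\beta/2,K'h^2/8\}$. The number $\beta'$ does not depend on $N$. Let $\phi$ be a projection of a vector $H$, and suppose that
$$H_t\ge V^*(X_t)+\zeta_t-\beta'\ \ (t\le N),\qquad \phi\ge V^*-\beta'\ \text{ on }\mathbb B.\tag{10}$$
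We claim that $\phi(X_t)\ge V^*(X_t)+\beta'$ at every good time $t$.

Take a subgradient $p$ of $V^*$ at $X_t$, and set
$$\ell(x)=V^*(X_t)+\beta'+\big\langle p+\tfrac12K'X_t,\,x-X_t\big\rangle .$$
For large $N$ we have $\ell\in\mathcal C_{K_N}$. On $\mathbb B$ we have $\langle X_t,x-X_t\rangle\le-|x-X_t|^2/2$. So at every other fitted state,
$$\ell\le V^*+\beta'-K'h^2/4\le V^*-\beta'\le\phi .$$
Also $\ell(X_t)\le H_t$. If the claim failed, $\max\{\phi,\ell\}$ would be a strictly better fit than $\phi$. This proves the claim. In particular, (10) implies $\|\phi-V^*\|_N^2\ge q\beta'^2$.

*Step 3: an accurate convex fit is nowhere much too low.* Let $\phi$ be convex, let $0<\tau<1/4$, and put $G=\{x\in\mathbb B:|\phi(x)-V^*(x)|\le\tau\}$. Suppose that every point of $\mathbb B$ is within $\tau$ of $G$.

Each $x$ with $|x|\le1-2\tau$ lies in the convex hull of the points of $G$ within $3\tau$ of $x$. Otherwise a unit vector $n$ would separate $x$ from them, and a point of $G$ within $\tau$ of $x+2\tau n$ would give a contradiction. Hence $\phi\le V^*+C\tau$ on $(1-2\tau)\mathbb B$.

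For any $x\in\mathbb B$, choose $y\in G$ within $\tau$ of $(1-2\tau)x$. Then $|2y-x|\le1-2\tau$, and
$$\phi(x)\ge2\phi(y)-\phi(2y-x)\ge V^*(x)-C_2\tau.\tag{11}$$
Fix $\tau$ with $C_2\tau\le q\beta'/2$.

Cover $\mathbb B$ by finitely many nonempty, relatively open sets of diameter at most $\tau$. Each is visited with positive limiting frequency. So there is $c_1>0$ such that every convex $\phi$ with $\|\phi-V^*\|_N\le c_1$ satisfies the hypothesis on $G$, and hence (11).

*Step 4: conclusion.* If $\|V_N-V^*\|_N\le c_1$, then (2) and (11) give (10). If $\|e_k\|_N\le c_1$ and $\|e_{k+1}\|_N\le c_1$, then (3) and (11) give (10) for $\hat V_{k+1}$. Step 2 now proves the first and third assertions.

For the second, suppose that $|V_N-V^*|\le\tau$ on $(1-\tau)\mathbb B$. Then (11) and Step 2 show that the empirical mean of $V_N-V^*$ is at least $q\beta'/2$. Since the intercept is free, this mean equals that of $Y-V^*$. The latter tends to zero by (2) and the ergodic theorem, which is a contradiction. ∎

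**Remark 7.2.** This chain satisfies Assumption 4.5 of Mousavi and Glynn (2013) with state space $\mathbb B$. Taking $K_N=\infty$ shows that their Theorem 5.1 needs a further hypothesis on such state spaces. The example does not concern chains with full support in $\mathbb R^d$.

## A Proof Details

We first count convex functions that vary slowly in one variable. The proof uses the Moreau envelope in the other variables. This is a functional form of the passage to an outer sphere in Dudley (1974). Wang (2026) also uses Moreau envelopes in convex regression.

**Lemma A.1.** *Let $A\ge1$ and $0<\tau\le1$. Let $\mathcal G_\tau$ consist of the convex functions $G(u,s)$ on $\mathbb R^{d-1}\times\mathbb R$ that satisfy $|G(0,0)|\le A$, are $A$-Lipschitz in each $u_i$, and are $A\tau$-Lipschitz in $s$. For $0<\epsilon\le1$, in the uniform norm on $[-1,1]^d$,*
$$\operatorname{Ent}(\epsilon\tau,\mathcal G_\tau)\le C_{A,d}\,\tau^{-(d-1)/2}\epsilon^{-d/2}.$$

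*Proof.* Define
$$W(z,s)=\min_u\big\{G(u,s)+|z-u|^2/2\big\}.$$
This function is jointly convex and has the same Lipschitz bounds as $G$. Its gradient in $z$ is 1-Lipschitz in $z$, and $|W(0,0)|\le C_{A,d}$. Moreover,
$$G(u,s)=\max_z\big\{W(z,s)-|z-u|^2/2\big\},$$
with the maximum attained at $z=u+p$ for any subgradient $p$ of $G(\cdot,s)$ at $u$. It therefore suffices to approximate $W$ on $Q\times[-1,1]$, where $Q=[-1-A,1+A]^{d-1}$.

Apply Bronshtein's theorem in dimension $d-1$. It partitions the class into $\exp(C\tau^{-(d-1)/2})$ cells, within each of which the functions $W(\cdot,0)$ differ by at most $\tau$ on $Q+[-2,2]^{d-1}$. Fix a cell and a representative $W_0$.

Cover $Q$ by $C\tau^{-(d-1)/2}$ cubes $z_0+\sqrt\tau[-1,1]^{d-1}$ with $z_0\in Q$. For one such cube, let $\ell$ be the tangent plane of $W_0(\cdot,0)$ at $z_0$. For every $W$ in the cell, the function
$$(w,s)\longmapsto\tau^{-1}\big(W(z_0+\sqrt\tau w,s)-\ell(z_0+\sqrt\tau w)\big)$$
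is convex and bounded by $2A+1+2(d-1)$ on $[-2,2]^d$. By Bronshtein's theorem in dimension $d$, each cube contributes entropy at most $C\epsilon^{-d/2}$. Adding over the cubes proves the lemma. ∎

*Proof of Lemma 4.2.* Write $x=(x_1,u)$ and $e=\phi-V$. The function $e$ increases in $x_1$ at a rate between $\kappa/2$ and $3\kappa$. Hence the equation
$$e(h(u,s),u)=\delta s$$
defines a function $h$ on $\mathbb R^{d-1}\times\mathbb R$.

We express $h$ as a difference of two convex functions. General implicit function theorems of this kind are due to Veselý and Zajíček (1989). Here an explicit formula gives the constants we need. For $\lambda\in\{\kappa/2,\kappa\}$, set
$$U_\lambda(u,s)=\min_{x_1\in\mathbb R}\Big\{\max\{\phi(x_1,u),\,V(x_1,u)+\delta s\}-\lambda x_1\Big\}.$$
To the left of $h(u,s)$, the inner maximum equals $V+\delta s$, whose slope in $x_1$ is at most $\kappa/2$. To the right it equals $\phi$, whose slope is at least $\kappa$. For both values of $\lambda$, the minimum is therefore attained at $x_1=h(u,s)$. Thus
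$$U_\lambda=V(h,u)+\delta s-\lambda h,\qquad h=\frac2\kappa\,(U_{\kappa/2}-U_\kappa).$$
Each $U_\lambda$ is convex, being a partial minimum of a convex function. It is $2\kappa$-Lipschitz in each $u_i$ and $\delta$-Lipschitz in $s$.

If $|e(0)|>\delta+3\sqrt d\,\kappa$, then $[e]_\delta$ is one of two constants on $\mathbb B$. Otherwise $|h(0,0)|\le C$, and so $|U_\lambda(0,0)-V(0)|\le C\kappa$. In that case $(U_\lambda-V(0))/\kappa$ belongs to $\mathcal G_{\delta/\kappa}$, with $A$ depending only on $d$.

Lemma A.1 now gives a partition of the asserted size such that any two members $e,e'$ of a cell satisfy
$$|h-h'|\le\epsilon\delta/(3\kappa)\quad\text{on }[-1,1]^d .$$
Let $x\in\mathbb B$, and write $[e(x)]_\delta=\delta s$. If $s<1$, then
$$x_1\le h(u,s)\le h'(u,s)+\epsilon\delta/(3\kappa),$$
and hence $[e'(x)]_\delta\le\delta s+\epsilon\delta$. If $s=1$, this last inequality is immediate. Exchanging $e$ and $e'$ completes the proof. ∎

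## B Examples

The first two examples perturb a function near a curved boundary, as in Han and Wellner (2016). Here the states lie in a thin shell or on the sphere, and all the noise comes from the transitions.

**Example B.1 (the term $a$).** *For every estimator allowed in Theorem 6.1, the risk averaged over a certain finite subset of $\mathcal M_L$ is at least $c\min\{1,a\}$.*

Let $\epsilon>0$ be small in terms of $d$ and $\gamma$. Put $v(x)=L(|x|^2-1)+1$ and $f=v^2$. We work in the shell $\{1/2\le v\le1\}$, where $1/2\le|x|^2\le1$. The tangent plane of $f$ at $z$ is
$$\ell_z(x)=v(z)^2+4Lv(z)\langle z,x-z\rangle,$$
and
$$f(x)-\ell_z(x)=(v(x)-v(z))^2+2Lv(z)|x-z|^2 .$$

Take spheres in the shell whose values of $v$ are $\sqrt{2\epsilon}$ apart. On each, take a maximal $\sqrt{2\epsilon/L}$-separated set. From these we obtain $2m+1$ points $o_1,z_1^\pm,\dots,z_m^\pm$, with
$$m\ge cL^{(d-1)/2}\epsilon^{-d/2},$$
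such that $f(x)-\ell_z(x)\ge2\epsilon$ for any two distinct points $x,z$ among them. Add the state $o_0=0$, at which every $\ell_z$ is at most $-3/4$.

For $\omega\in\{\pm1\}^m$, put $\omega(z_i^\pm)=\pm\omega_i$ and $\omega(o_1)=0$. Define
$$V_\omega=\tfrac14\max\big\{0,\ \max_z(\ell_z+\epsilon\omega(z))\big\}\in\mathcal C_L,$$
where $z$ runs over the $2m+1$ points. Then $V_\omega(z)=(f(z)+\epsilon\omega(z))/4$ at these points, and $V_\omega(o_0)=0$.

The chain starts uniformly on $\{z_i^\pm\}$, and from $o_0$ or $o_1$ it moves uniformly to that set. From $z\in\{z_i^\pm\}$ it moves to $o_1$ with probability
$$\frac12+\frac{\epsilon\,\omega(z)}{\gamma f(o_1)},$$
and otherwise to $o_0$. The reward $r=V_\omega-\gamma P_\omega V_\omega$ lies in $[-1,1]$ and does not depend on $\omega$. At $z_i^\pm$ the two perturbations cancel, and at $o_0,o_1$ they cancel in pairs.

Condition on the states at odd times, whose law does not depend on $\omega$. Let $n_i$ and $n_i'$ count the visits to $\{z_i^+,z_i^-\}$ up to times $N$ and $2N$. Changing the sign of $\omega_i$ changes at most $2n_i'$ Bernoulli parameters near $1/2$ by $O(\epsilon)$. By Pinsker's inequality, the two conditional laws are within $C\epsilon\sqrt{n_i'}$ in total variation.

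At each of the $n_i$ visits, the two candidate values differ by $\epsilon/2$. Assouad's argument therefore bounds the average risk from below by
$$\frac{c\epsilon^2}N\sum_i\mathbb E\Big[n_i\big(1-C\epsilon\sqrt{n_i'}\big)\Big].$$
We have $\mathbb E[n_i\sqrt{n_i'}]\le\mathbb En_i\sqrt{1+N/m}$ and $\sum_in_i\ge N/2$. Choose $\epsilon=c'\min\{1,\sqrt a\}$. For a small constant $c'$, we get $C\epsilon\sqrt{1+N/m}\le1/2$, which proves the claim.

The argument is unchanged if each squared error is capped at one. Applying it to every $\hat V_k$ and using the reverse Fatou lemma gives $R_F\ge c\min\{1,a\}$.

**Example B.2 (the term $b$).** *For $d\ge2$, we have $R_T\ge c\min\{1,b\}$. For $d=2,3$, we also have $\min\{1,b\}\le C(R_F+K^2/N)$.*

Put $\delta^2=\min\{1,b\}$ and $m=\lceil N\delta^2\rceil$. Then $m\le N$ and $m\le2N\delta^2\le2(K/\delta)^{(d-1)/2}$. We can therefore choose unit vectors $z_1,\dots,z_m$ with $|z_i-z_j|^2\ge c\delta/K$ for $i\ne j$. Add the state $o_0=0$ and a state $o_1$ with $|o_1|=1/2$.

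The chain starts uniformly on $\{z_i\}$. From there it moves to $o_0$ or $o_1$ with equal probability, and from these it returns uniformly to $\{z_i\}$. Take $V^*(x)=|x|/2$ and $r=V^*-\gamma PV^*$. This model lies in $\mathcal M_1$. The noise $\xi_t$ vanishes at even times. At odd times it is $\pm\gamma/8$, with signs that are independent of each other and of the states at odd times.

Let $\beta=c\delta\le1/4$ with $c$ small. The plane
$$x\longmapsto\tfrac12+\beta+K\langle z_i,x-z_i\rangle$$
is at most $V^*$ at every state other than $z_i$. By taking maxima, we can raise $V^*$ by $\beta$ on any subset of $\{z_i\}$. The result lies in $\mathcal C_K$ and agrees with $V^*$ at all other states.

Let $\zeta$ be either $\varepsilon$ or $\xi'$. For a state $x$, let $n_x$ be its number of visits up to time $N$, and put $T_x=\sum_{t\le N}\zeta_t1\{X_t=x\}$. Given the states at odd times, $T_{z_i}$ is a linear combination of independent signs. Its variance lies between $cn_{z_i}$ and $Cn_{z_i}$, because the covariances of $\zeta$ are nonnegative and decay geometrically. The count $n_{z_i}$ is binomial with mean at least $N/(2m)\ge1/2$. Khintchine's inequality therefore gives
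$$\mathbb E(T_{z_i})_+\ge c\,\mathbb E\sqrt{n_{z_i}}\ge c\sqrt{N/m}.$$

For $x=o_0,o_1$, orthogonality of martingale differences gives $\mathbb ET_x^2\le CN$. Moreover $n_x\ge N/8$ outside an event of probability at most $\exp(-cN)$, and $T_x^2/n_x\le CN$ always. Together with the variance bound for the $z_i$, this shows that
$$\Xi^2:=\frac1N\sum_{x:\,n_x>0}\frac{T_x^2}{n_x}\quad\text{satisfies}\quad\mathbb E\,\Xi^2\le\frac{Cm}N\le C\delta^2 .$$

Let $V^*+e^\circ$ be a projection of $V^*+\zeta$. Let $w$ equal $\beta$ at those $z_i$ with $T_{z_i}>0$, and zero at all other states. By (1),
$$\langle\zeta,w\rangle_N\le\langle\zeta+w,e^\circ\rangle_N\le(\Xi+\beta)\|e^\circ\|_N .$$
The left side has expectation at least $c\beta\sqrt{m/N}\ge c\delta^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|e^\circ\|_N^2\ge c\delta^2 .$$

For $\zeta=\varepsilon$, nonexpansiveness and (2) give $\|V_N-V^*-e^\circ\|_N\le\Gamma\gamma^N$. Since $\delta^2\ge1/N$, the first claim follows.

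For $\zeta=\xi'$, nonexpansiveness and (3) give $\|e_{k+1}-e^\circ\|_N\le\|e_k\|_+$. By Proposition 4.4,
$$\|e^\circ\|_N^2\le C\limsup_k\|e_k\|_N^2+2\Delta .$$
For $d=2,3$ we have $\mathbb E\Delta\le CK^2/N$, and the second claim follows.

**Example B.3 (the term $K^2/N$).** *For $d\ge2$ and $K\ge2$, we have $R_F\ge cK^2/N$.*

The mechanism is the extrapolation instability of Tsitsiklis and Van Roy (1996). Here it is caused by the second copy, even though the data come from the stationary chain itself.

Put $\theta=\gamma/8$, and take the three states $0,\theta,1$ on the first coordinate axis. The transitions are as follows.

- From $0$, the chain moves to $\theta$ with probability $q=1/N$, and otherwise stays at $0$.
- From $\theta$, it moves to $1$ with probability $\theta$, and otherwise to $0$.
- From $1$, it moves to $0$.

Start the chain in stationarity. The rewards
$$r(0)=-\gamma q\theta,\qquad r(\theta)=(1-\gamma)\theta,\qquad r(1)=1$$
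give $V^*(x)=x_1$, so the model lies in $\mathcal M_1$.

Consider the following event. The states $X_1,\dots,X_{N+1}$ all equal $0$, except that $X_t=\theta$ for one $t\le N$. In addition, $\widetilde X_{t+1}=1$ and all other second copies up to time $N+1$ equal $0$. Its probability is at least
$$\tfrac12(N-1)q(1-q)^{2N}\theta(1-\theta)\ge c .$$

On this event, let $s_k=(\hat V_k(\theta)-\hat V_k(0))/\theta$. Whichever minimizer is selected, convexity forces $\hat V_k(1)-\hat V_k(0)\ge s_k$. Suppose that $s_k\ge0$. Then the target at $\theta$ is at least
$$r(\theta)+\gamma\hat V_k(0)+\gamma s_k/2,$$
while the average target at $0$ is at most
$$r(0)+\gamma\hat V_k(0)+\theta s_k .$$
Only two states are fitted, so $s_{k+1}$ is the slope between their average targets, clipped to $[-K,K]$. Hence
$$s_{k+1}\ge\min\{K,\ 1-\gamma+3s_k\}.$$

Since $s_0=0$, the slope grows geometrically until it reaches $K$, and it stays there. From then on $e_k(\theta)-e_k(0)=(K-1)\theta$, so
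$$\|e_k\|_N^2\ge\frac{(K-1)^2\theta^2}{2N}.$$
This proves the claim.

The same calculation applies with $q=0$ and $X_1=\theta$, where the event has probability $\theta(1-\theta)$. Thus, if a transient initial state is allowed, a single three-state model shows that $K_N=o(\sqrt N)$ is necessary.
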